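# Deterministic linear feasibility in $\tilde O((nm^{\omega-1}+m^3)L)$ bit operations by rescaled coordinate descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that finds an exact solution of maximum support to $Ax=0$, $x\ge0$, where $A$ is an integral $m\times n$ matrix of rank $m$ and encoding size $L$. In particular, it finds a positive solution if one exists. It takes $\tilde O((nm^{\omega-1}+m^3)L)$ bit operations, where $\omega$ is an admissible exponent of matrix multiplication. For each fixed $\varepsilon>0$, a variant takes $\tilde O((nm^{1+\varepsilon}+m^{c})L)$ bit operations, with $c$ depending only on $\varepsilon$. The rescaled coordinate descent method of Dadush, Végh and Zambelli takes $O((m^3n+mn^2)L)$ arithmetic operations. The published bounds known to us whose leading term is close to $nmL$ need randomization, and count arithmetic rather than bit operations.

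## 1 Introduction

We study the system

$$Ax=0,\qquad x>0, \tag{1}$$

for an integral $m\times n$ matrix $A=[a_1,\dots,a_n]$ of rank $m$ and encoding size $L$. We also study the *maximum support problem*, which asks for a solution of $Ax=0$, $x\ge0$ with as many positive entries as possible. It contains (1), and applied to $[A,-b]$ it solves $Ax=b$, $x\ge 0$.

Dadush, Végh and Zambelli [9] solved (1) in $O((m^3n+mn^2)L)$ arithmetic operations by alternating coordinate descent with rescaling. In [10] they extended this bound to the maximum support problem, and gave a version for (1) in terms of Goffin's condition measure.

We solve the maximum support problem deterministically in $\tilde O((nm^{\omega-1}+m^3)L)$ *bit* operations. When $n$ exceeds a sufficiently large power of $m$, the factor $m^{\omega-1}$ can be lowered to $m^{1+\varepsilon}$. The main new ingredient is a coordinate descent procedure that tracks all $n$ columns exactly, without random sampling or sketching.

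**Preliminaries.** Let $\mathcal L=\ker A$, and let $\Pi_A$ be the orthogonal projection onto $\mathcal L^\perp$. The *components* of a vector $w$ are $x=w-\Pi_Aw\in\mathcal L$ and $s=\Pi_Aw\in\mathcal L^\perp$. Let $S$ be the maximum support of a nonnegative vector in $\mathcal L$. By strong duality, $[n]\setminus S$ is the maximum support of a nonnegative vector in $\mathcal L^\perp$.

Norms are Euclidean or spectral unless marked otherwise, and $\|a\|_{G^{-1}}^2=a^{\mathsf T}G^{-1}a$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_D$ for the indicator of a set $D$, and $P,Q$ for the diagonal matrices of vectors $p,q$.

Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Our algorithm is given an integer $\Lambda\ge\log_2(2n\Delta)$. One can always take $\Lambda=O(L)$ [25], and $\Lambda=O(m(\ell+\log m)+\log n)$ for $\ell$-bit entries. For unit columns, Goffin's measure [14] is $\rho_A=\max_{\|y\|=1}\min_j a_j^{\mathsf T}y$. If $\rho_A<0$, then the convex hull of the columns contains the ball of radius $|\rho_A|$ around the origin.

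We count bit operations on a random access machine with fast integer multiplication, and $\tilde O$ hides factors $\log^{O(1)}(n\Lambda)$. Fix $\omega\in(2,3]$ such that a bilinear algorithm over $\mathbb Q$ multiplies $m\times m$ matrices in $O(m^\omega)$ operations. For $\ell$-bit entries this takes $\tilde O(m^\omega\ell)$ bit operations. The value $\omega=2.372$ is admissible [1], and every $\omega>9/4$ is admissible according to the preprint [23].

A number is *short* if it is a dyadic rational with $\log^{O(1)}n$ bits. By adding zero columns, we assume that $n\ge2$ is a power of two. We still have $n\Delta\le2^\Lambda$.

**Earlier algorithms.** The following bounds count arithmetic operations, with $\Lambda$ standing for the precision parameter of each paper.

Among rescaling methods, Chubanov's [6] takes $O(n^4\Lambda)$ operations, and that of Hoberg and Rothvoss [15] solves $A^{\mathsf T}y>0$ in $\tilde O(nm^3\Lambda)$. Among deterministic interior point methods, Vaidya's [26] takes $O((nm^2+n^{1.5}m)\Lambda)$, and the bound of van den Brand [2] is at least $n^\omega\Lambda$. The method of Lee and Sidford [18] takes $\tilde O(nm^{\omega-1/2}\Lambda)$ when its linear algebra is done deterministically. For $n\ge m^2$ this is the best published deterministic bound linear in $\Lambda$ that we know. Ours is smaller by a factor $\sqrt m$, even in bit operations.

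With randomization, van den Brand, Lee, Sidford and Song [4] obtained $\tilde O((nm+m^3)\Lambda)$, later improved to $\tilde O((nm+m^{2.5})\Lambda)$ [3]. Jiang, Kyng and Zöcklein [17] obtained $n^{\omega+o(1)}\Lambda$. We do not improve these arithmetic counts. However, running such methods on numbers with $\Lambda$ bits makes their bit complexity quadratic in $\Lambda$; see Ghadiri, Peng and Vempala [13] for a stability analysis. Our bound is smaller than these quadratic bounds once $\Lambda\ge m$.

Clarkson's randomized reduction [7] and the recent strongly polynomial algorithms (see [19]) aim at arithmetic counts independent of $\Lambda$, and are not directly comparable. Our results concern feasibility, and we do not claim the same bounds for optimization.

**Our algorithms.** The method has three nested parts. Algorithm 1 composes $O(\Lambda)$ diagonal rescalings, using a recursion in which each rescaling sees only $O(\log n)$ bits of each matrix entry. Algorithm 2 finds one rescaling. It builds a set of $\tilde O(m)$ columns in terms of which every column has a representation of small norm. Algorithm 3 is the coordinate descent procedure, and runs on these representations. It makes $\tilde O(m)$ steps, each of which can be applied to all columns in $O(n)$ operations.

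## 2 Algorithm 1

Let $t\ge1$ be a power of two. A *$t$-certificate* for $\mathcal L$ is a triple $(w,p,q)$ of vectors with two properties. First, $p_j$ and $q_j$ are powers of two in $[2^{-t},4^t]$ with $p_jq_j=2^t$, for every $j$. Second, the components of $w$ satisfy

$$x\ge p-\Big(1-\frac1{4t}\Big)\mathbf 1,\qquad s\ge q-\Big(1-\frac1{4t}\Big)\mathbf 1. \tag{2}$$

For large $t$, both components are almost nonnegative, and in each coordinate one of them is large. The term $1/(4t)$ absorbs rounding errors.

Call a matrix *normalized* if it is dyadic and its singular values lie in $[1/2,2]$. The routine $\mathrm{Norm}(C,\eta)$ of Lemma 2.4 returns a normalized matrix whose kernel approximates that of $C$. Let $\Gamma$ be the fixed power of $n$ in Proposition 2.5, and put $\eta_t=1/(16t\,32^t\,\Gamma)$.

> **Algorithm 1:** $\mathrm{Certify}(A,t)$
>
> **Input:** A power of two $t$, and a normalized $A$ with $O(t+\log n)$-bit entries.
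> **Output:** A $t$-certificate for $\ker A$.
>
> 1. If $t=1$, return the output of Algorithm 2.
> 2. Set $A_1:=\mathrm{Norm}(A,\eta_{t/2})$ and $(w_1,p_1,q_1):=\mathrm{Certify}(A_1,t/2)$.
> 3. Set $A_2:=\mathrm{Norm}(AP_1,\eta_{t/2})$ and $(w_2,p_2,q_2):=\mathrm{Certify}(A_2,t/2)$.
> 4. Return $w:=w_1+P_1w_2+(Q_1-P_1)A_2^{\mathsf T}A_2w_2$, $\;p:=P_1p_2$, $\;q:=Q_1q_2$.

One call with $t=O(\Lambda)$, followed by exact linear algebra, gives our main result.

**Theorem 2.1.** *Given $A\in\mathbb Z^{m\times n}$ of rank $m$ and an integer $\Lambda\ge\log_2(2n\Delta)$, one can deterministically compute rational vectors $x,y$ with*

$$Ax=0,\qquad x\ge0,\qquad A^{\mathsf T}y\ge0,\qquad x+A^{\mathsf T}y>0$$

*in $\tilde O((nm^{\omega-1}+m^3)\Lambda)$ bit operations. The vector $x$ has maximum support. Either $x$ solves (1), or $y$ proves that (1) is infeasible.*

**Theorem 2.2.** *For every $\varepsilon>0$ there is a constant $c$ such that the task of Theorem 2.1 can be done deterministically in $\tilde O((nm^{1+\varepsilon}+m^c)\Lambda)$ bit operations.*

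**Theorem 2.3.** *Let $A$ be a real matrix of rank $m$ with unit columns and $\rho_A<0$, whose entries can be read digit by digit. Given an integer $\Lambda\ge\log_2(n/|\rho_A|)$, one can deterministically compute a vector whose orthogonal projection onto $\ker A$ solves (1), within the bound of Theorem 2.1 or of Theorem 2.2.*

**Relation to previous work.** Diagonal rescalings are used by Chubanov [6] and in the second algorithm of [9]. There a rescaling may help only one coordinate. Here it doubles every product $p_jq_j$, much as a long interior point step [17] changes all complementarity products at once. Halving the precision recursively is the idea behind fast gcd computation [24] and quasi-linear lattice reduction [22].

### 2.1 Analysis

We need two facts from computational linear algebra, Lemmas 2.4 and 2.7. Both are proved in Appendix A.

**Lemma 2.4.** *Let $\ell\ge\log_2(2n)$. In this lemma $\tilde O$ also hides powers of $\log\ell$.*

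*(i) Let $G$ be a symmetric dyadic $m\times m$ matrix with $\tilde O(\ell)$-bit entries and $2^{-\ell}I\preceq G\preceq2^\ell I$. In $\tilde O(m^\omega\ell)$ bit operations one can compute a dyadic $T$ with $\tilde O(\ell)$-bit entries such that $(1-2^{-\ell})I\preceq T^{\mathsf T}GT\preceq I$.*

*(ii) Let $C$ be a real $m\times n$ matrix with singular values in $[2^{-\ell},2^\ell]$, and let $2^{-\ell}\le\eta\le1/2$. Reading $O(\ell)$ digits of each entry, in $\tilde O(nm^{\omega-1}\ell)$ bit operations one can compute a normalized $C'=\mathrm{Norm}(C,\eta)$ with $O(\log(n/\eta))$-bit entries such that*

$$\|\Pi_{C'}-\Pi_C\|\le\eta,\qquad \|C'^{\mathsf T}C'-\Pi_C\|\le\eta.$$

The base case of the recursion is proved in Section 3.

**Proposition 2.5.** *For a normalized $A$ with short entries, Algorithm 2 computes a $1$-certificate with short entries in $\tilde O(nm^{\omega-1}+m^3)$ bit operations. It satisfies $\|w\|\le\Gamma$, where $\Gamma$ is a fixed power of $n$ that does not depend on the length of the entries.*

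**Lemma 2.6.** *Algorithm 1 returns a $t$-certificate with $\|w\|\le8^t\Gamma$ in $\tilde O((nm^{\omega-1}+m^3)t)$ bit operations.*

*Proof.* Assume that the certificate and the norm bound are correct for $t$, and consider a call with parameter $2t$. Let $x_1,s_1$ be the components of $w_1$ for $\mathcal L$. Let $x_2,s_2$ be the components of $w_2$ for $\ker(AP_1)=P_1^{-1}\mathcal L$, whose orthogonal complement is $P_1\mathcal L^\perp$.

These vectors differ from the components for $\ker A_1$ and $\ker A_2$ by at most $\eta_t8^t\Gamma\le1/(16t)$. Hence

$$x_1\ge p_1-\Big(1-\frac3{16t}\Big)\mathbf 1,\qquad x_2\ge p_2-\mathbf 1,$$

and likewise for $s_1,s_2$. Put $x=x_1+P_1x_2$ and $s=s_1+Q_1s_2$. Then $x\in\mathcal L$, and $s\in\mathcal L^\perp$ because $Q_1P_1=2^tI$. Moreover,

$$x\ge P_1p_2-\Big(1-\frac3{16t}\Big)\mathbf 1,\qquad s\ge Q_1q_2-\Big(1-\frac3{16t}\Big)\mathbf 1.$$

We have $x+s=w_1+P_1w_2+(Q_1-P_1)s_2$. By Lemma 2.4(ii), the returned $w$ is within $4^t\eta_t8^t\Gamma=1/(16t)$ of $x+s$. Its components therefore satisfy (2) for $2t$. The conditions on $p$ and $q$ are immediate.

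Since $P_1x_2$ and $Q_1s_2$ are orthogonal, their sum has norm at most $4^t\|w_2\|$. Thus $\|w\|\le(1+4^t)8^t\Gamma+1\le8^{2t}\Gamma$.

The singular values of $AP_1$ lie in $[2^{-t-1},2\cdot4^t]$, so Lemma 2.4 is used with $\ell=O(t+\log n)$. The entries of $w$ are longer than those of $w_1,w_2$ by $O(t+\log n)$ bits, so they have $\tilde O(t)$ bits. The cost therefore satisfies $C(2t)\le2C(t)+\tilde O(nm^{\omega-1}t)$, and Proposition 2.5 bounds $C(1)$. $\square$

**Lemma 2.7.** *Given $A$ and $\Lambda$ as in Theorem 2.1 and a set $S\subseteq[n]$, one can compute in $\tilde O(nm^{\omega-1}\Lambda)$ bit operations a basis $K$ of $A$ such that $A_{K\cap S}$ spans the columns of $A_S$, together with $\det A_K$ and the adjugate of $A_K$.*

**Proof of Theorem 2.1.** *Finding the support.* By Cramer's rule, the singular values of $A$ lie in $[2^{-\Lambda},2^\Lambda]$. Let $t$ be the least power of two with $t\ge4\Lambda$. Compute $A'=\mathrm{Norm}(A,\eta_t)$ and $(w,p,q)=\mathrm{Certify}(A',t)$. As in Lemma 2.6, the components of $w$ for $\mathcal L$ satisfy

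$$\mathbf 1+x\ge p,\qquad \mathbf 1+s\ge q. \tag{3}$$

If $j\in S$, some extreme ray of the cone of nonnegative vectors in $\mathcal L$ is positive at $j$. It has an integral generator $x^*$ with entries at most $\Delta$. Since $s^{\mathsf T}x^*=0$,

$$q_j\le1+s_j\le(\mathbf 1+s)^{\mathsf T}x^*=\|x^*\|_1\le2^\Lambda .$$

Hence $|s_j|\le2^\Lambda$, $p_j\ge8^\Lambda$ and $x_j\ge8^\Lambda-1$. For $j\notin S$, the same argument in $\mathcal L^\perp$ gives $p_j\le 2^\Lambda$, $|x_j|\le2^\Lambda$, $q_j\ge 8^\Lambda$ and $s_j\ge8^\Lambda-1$. In particular, $S=\{j:p_j>q_j\}$.

*Rounding.* From $A'^{\mathsf T}A'w$ compute integral vectors $\bar x,\bar s$ within distance $1$ of $x,s$ in each coordinate. Take $K$ from Lemma 2.7. The entries of $A_K^{-1}A$ are at most $\Delta$ in absolute value.

Let $x'\in\mathcal L$ be the vector that equals $\bar x$ on $S\setminus K$ and vanishes outside $S\cup K$. It also vanishes on $K\setminus S$, because $A_{K\cap S}$ spans $A_S$. The nonbasic entries of $x'-x\in\mathcal L$ are at most $2^\Lambda$ in absolute value, so all its entries are at most $4^\Lambda$. Thus $x'$ is positive on $S$ and zero elsewhere.

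Let $s'=A^{\mathsf T}y$ be the vector that equals $\bar s$ on $K\setminus S$ and vanishes on $K\cap S$. It vanishes on all of $S$. Since $s'-s=(A_K^{-1}A)^{\mathsf T}(s'-s)_K$ has entries at most $4^\Lambda$ in absolute value, $s'$ is positive outside $S$.

We output $x'$ and $y$. Given the adjugate, they cost $\tilde O(nm\Lambda)$ bit operations. $\square$

**Proof of Theorem 2.3.** Put $\rho=|\rho_A|$. The singular values of $A$ lie in $[\rho,\sqrt n]$. Obtain (3) as above. For each original column $j$, the point $-\rho a_j$ is a convex combination of the columns. This gives a nonnegative $x^*\in\mathcal L$ with $x^*_j\ge\rho$ and $\|x^*\|_1\le2$. Hence $q_j\le2/\rho$, and $x_j\ge2^t\rho/2-1>0$. We output $w$. The second running time follows from the changes described at the end of Section 4. $\square$

## 3 Algorithm 2: computing one rescaling

We use two subroutines. The first is the coordinate descent procedure of Section 4.

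**Lemma 3.1.** *Let $k\le n\log^{O(1)}n$ be a power of two, and let $\log^{-O(1)}n\le\varepsilon\le1$. Let $H=[h_1,\dots,h_n]\in\mathbb R^{k\times n}$ and $c\in\mathbb R^n$ have short entries, with $\|h_j\|\le1$, $c_j\ge k/n$ and $\sum_jc_j\le2k$. In $\tilde O(nk^{\omega-1}+k^3)$ bit operations, Algorithm 3 computes short vectors $x,z$ of norm $n^{O(1)}$ with*

$$\|Hx\|_\infty\le\varepsilon,\qquad H^{\mathsf T}z\ge-\varepsilon\mathbf 1,\qquad x\ge-\varepsilon c,\qquad \frac{x_j}{c_j}+h_j^{\mathsf T}z\ge4\quad(j\in[n]). \tag{4}$$

The second moves weight from many columns onto a few, while almost preserving their weighted sum. It is proved in Appendix A.

**Lemma 3.2.** *There is a power of two $N=m\log^{O(1)}n$ with the following property. Given $\emptyset\neq B\subseteq[n]$, short vectors $u_j\in\mathbb R^m$ with $\|u_j\|\le1$ for $j\in B$, and $\eta=n^{-O(1)}$, one can compute in $\tilde O(nm^{\omega-1})$ bit operations sets $D,B^*\subseteq B$ and a short $v\in\mathbb R^B$ such that*

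*(a) $\|\sum_{j\in B}v_ju_j\|\le\eta$ and $\|v\|_\infty=O(n)$;*

*(b) $|D|\le N$ and $v\ge(|B|/N)\mathbf 1_D-2\cdot\mathbf 1$;*

*(c) $|B^*|\ge|B|/2$, and $u_j^{\mathsf T}\big(I+64\sum_{i\in D}u_iu_i^{\mathsf T}\big)^{-1}u_j\le1/8$ for $j\in B^*$.*

Algorithm 2 uses the parameter $R=(17+3\log_2n)(1+\log_2n)$, the least power of two $k\ge m+RN$, and $\varepsilon=1/(2R)$. It also uses $\eta=n^{-C}$ for a large absolute constant $C$.

It increases three vectors $p,\bar p,q$. The vector $\bar p$ has at most $RN$ nonzero entries, and its support is called the *core*. Let $V$ be the $m\times k$ matrix consisting of $I_m$, the columns $\bar p_ja_j$ for $j$ in the core, and zero columns. Put $G=VV^{\mathsf T}$. For $e\in\mathbb R^k$, let $e_{[j]}$ be the entry that corresponds to the column $\bar p_ja_j$, or $0$ if $j$ is not in the core.

Each *stage* doubles a parameter $\mu$ and preserves the inequalities

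$$\mu\|a_j\|_{G^{-1}}\le q_j,\qquad p_jq_j\ge\mu k/n\qquad(j\in[n]). \tag{5}$$

Within a stage, $B$ holds the columns not yet known to satisfy (5) for $2\mu$.

> **Algorithm 2**
>
> **Input:** A normalized $A$ with short entries.
> **Output:** A $1$-certificate for $\ker A$.
>
> Set $p:=q:=\mathbf 1$, $\bar p:=X:=0$, $Y:=0$ and $\mu:=\min\{1/2,n/k\}$.
>
> **While** $\mu k/n<2^{16}n^2$, set $B:=[n]$, perform the following *round* for $i=0,\dots,\log_2n$, and then double $\mu$.
>
> 1. Compute $T$ with $(1-\eta)I\preceq T^{\mathsf T}GT\preceq I$. Set $u_j:=\mu T^{\mathsf T}a_j/q_j$ and $h_j:=V^{\mathsf T}Tu_j$ for all $j$. Set $c_j:=2^ik/n$ for $j\in B$, and $c_j:=k/n$ otherwise.
> 2. Obtain $x,z$ from Lemma 3.1. Set $J:=\{j\in B:h_j^{\mathsf T}z\ge1\}$ and $B:=B\setminus J$.
> 3. If $|B|>n/2^{i+1}$, obtain $v,D,B^*$ from Lemma 3.2, and extend $v$ by zeros. Otherwise set $v:=0$ and $D:=B^*:=\emptyset$.
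> 4. Add $y:=\mu TT^{\mathsf T}Vz$ to $Y$. Add $\xi$ to $X$, where $\xi_j:=\mu(x_j+c_jv_j)/q_j-\bar p_j(Hx)_{[j]}$.
> 5. Add $\mu c_j/q_j$ to $p_j$ for $j\in B$. Add $8\mu/q_j$ to $\bar p_j$ for $j\in D$. Double $q_j$ for $j\in J$. Set $B:=B\setminus B^*$.
>
> **Return** $w:=(X+A^{\mathsf T}Y)/(16n)$ and $\hat p,\hat q$, where $(\hat p_j,\hat q_j):=(4,\frac12)$ if $p_j\ge q_j$, and $(\frac12,4)$ otherwise.

### 3.1 Correctness of the algorithm

Initially $\mu k/n\ge1/(2n)$. So there are at most $17+3\log_2n$ stages and at most $R$ rounds, and the core has at most $RN$ elements. The quantities $p,\bar p,q$ only increase, and so does $G$ in the semidefinite order.

**Lemma 3.3.** *Condition (5) holds throughout. At the start of round $i$, we have $|B|\le n/2^i$ and $p_jq_j\ge\mu c_j$ for all $j$, and every $j\notin B$ satisfies (5) for $2\mu$.*

*Proof.* Initially (5) holds because $\|a_j\|\le2$. It implies the other claims for $i=0$. Assume the claims at the start of round $i$.

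We have $TT^{\mathsf T}\preceq G^{-1}$ and $\|V^{\mathsf T}T\|\le1$. So (5) gives $\|h_j\|\le\|u_j\|\le1$. Also $\sum_jc_j\le2k$. Thus both subroutines are used legitimately.

A column in $J$ has $q_j$ doubled, so it satisfies (5) for $2\mu$. Every other column of $B$ has $p_jq_j\ge2\mu c_j$ after step 5. This gives the second inequality of (5) for $2\mu$, and also the inequality needed in round $i+1$.

Let $G'$ be the matrix after step 5. As $\bar p_j^2$ grows by at least $64\mu^2/q_j^2$ for $j\in D$,

$$T^{\mathsf T}G'T\succeq(1-\eta)\Big(I+64\sum_{j\in D}u_ju_j^{\mathsf T}\Big).$$

For $j\in B^*$, Lemma 3.2(c) now gives

$$\mu^2\|a_j\|^2_{G'^{-1}}/q_j^2=u_j^{\mathsf T}(T^{\mathsf T}G'T)^{-1}u_j\le1/4 .$$

So these columns also satisfy (5) for $2\mu$. By step 3, at most $n/2^{i+1}$ columns remain in $B$. In particular, $B$ is empty when the stage ends. $\square$

Each $q_j$ is doubled at most once per stage. It follows that all quantities in the algorithm are bounded by a power of $n$ that does not depend on $C$. They are also short, since $T$ is computed afresh in every round.

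**Lemma 3.4.** *At termination, $X\ge p/2-\mathbf 1$, $\;A^{\mathsf T}Y\ge q/2-\mathbf 1$ and $\|AX\|\le n$.*

*Proof.* Consider one round, and use primes for the values after step 5. Since $a_j^{\mathsf T}y=q_jh_j^{\mathsf T}z$, (4) gives

$$A^{\mathsf T}y\ge(q'-q)-\varepsilon q. \tag{6}$$

Let $j$ be in $B$ after step 2. Then $x_j\ge3c_j$ by (4). If Lemma 3.2 is called, then $c_j|B|/N\ge k/(2N)\ge8$. So in all cases $x_j+c_jv_j\ge c_j+8\cdot\mathbf 1_D(j)$.

For every other $j$, we have $\mu x_j/q_j\ge-\varepsilon\mu c_j/q_j\ge-\varepsilon p_j$. Since $\|Hx\|_\infty\le\varepsilon$, we obtain

$$\xi\ge(p'+\bar p')-(p+\bar p)-\varepsilon(p+\bar p). \tag{7}$$

Sum (6) and (7) over all rounds, and bound the terms containing $\varepsilon$ by their final values. As $R\varepsilon=1/2$, this proves the first two claims.

Let $U=[u_1,\dots,u_n]$, and let $e^0$ consist of the first $m$ entries of $Hx$. Using $VHx=GTUx$, we get

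$$A\xi=e^0+T^{-\mathsf T}\Big[(I-T^{\mathsf T}GT)Ux+\frac{2^ik}{n}\sum_jv_ju_j\Big].$$

The first term has norm at most $\varepsilon\sqrt m$. The second has norm at most $\eta\,n^{O(1)}$, which is at most $\varepsilon$ for large $C$. Hence $\|AX\|\le R\varepsilon(\sqrt m+1)\le n$. $\square$

**Proof of Proposition 2.5.** Since $A$ is normalized, $\|\Pi_AX\|\le2n$. By Lemma 3.4, the components of $w$ satisfy

$$x\ge\frac{p/2-3n\mathbf 1}{16n},\qquad s\ge\frac{q/2-3n\mathbf 1}{16n}.$$

Thus $x,s\ge-\frac14\mathbf 1$. At termination, (5) gives $\max\{p_j,q_j\}\ge256n$. So $x_j\ge4$ if $p_j\ge q_j$, and $s_j\ge4$ otherwise. This proves (2) for $t=1$, and $\|w\|\le n^{O(1)}$ was noted above.

There are $O(\log^2n)$ rounds, and $k=\tilde O(m)$. Each round costs $\tilde O(nm^{\omega-1}+m^3)$ by Lemmas 2.4, 3.1 and 3.2. $\square$

**Comparison with barrier methods.** The first inequality in (5) bounds the leverage scores of all columns relative to a small working set. Similar conditions drive Vaidya's volumetric method [27] and the weights of [18]. Here the core is discarded after each call to Algorithm 2, so no column ever has to be deleted from it.

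## 4 Algorithm 3: coordinate descent with hysteresis

We now prove Lemma 3.1. The algorithm moves a point $\zeta\in\mathbb R^k$, and in this section $s=H^{\mathsf T}\zeta$. It uses $\gamma=1/256$ and powers of two $K,r=\log^{O(1)}n$ such that

$$2^r\ge4(n+k)K^2,\qquad K\ge176\,r/\varepsilon .$$

Put $\bar E=4kK^2$ and $\psi(u)=1+(u/r)^r$. Note that $|\psi'|\le\psi$ and $0\le\psi''\le\psi$. In particular, $\psi(u')\le\exp(|u'-u|)\,\psi(u)$.

Each column $j$ has *springs* $l=0,1,2,\dots$, each either on or off. Spring $l$ has stiffness $2^lc_j$ and rest point $b_l$, where $b_0=K$ and $b_l=10-10l$ for $l\ge1$. With sums taken over the springs of column $j$ that are on, define its stiffness, force and energy by

$$\kappa_j=\sum_l2^lc_j,\qquad f_j=\sum_l2^lc_j(b_l-s_j),\qquad E_j=2c_j+\sum_l2^{l-1}c_j\big((b_l-s_j)^2-2\big).$$

As long as no spring is switched, $\sum_jE_j$ is a convex quadratic function of $\zeta$. Its gradient is $-e$ and its Hessian is $M$, where

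$$e=Hf,\qquad M=\sum_j\kappa_jh_jh_j^{\mathsf T}.$$

Coordinate steps keep $e$ small in the Euclidean norm. Drift steps accumulate $e$ in a vector $\theta$, and move $\zeta$ so as to keep $\theta$ small in the maximum norm. The drift direction is computed from a vector $\bar\theta$ of *anchors*, which follows $\theta$ lazily.

> **Algorithm 3**
>
> **Input:** $H,c,\varepsilon$ as in Lemma 3.1.
> **Output:** $x,z$ satisfying (4).
>
> Set $\zeta,\theta,\bar\theta,x,z$ and $\sigma$ to zero. In each column, switch on spring $0$ only.
>
> **While** $\sigma<1$:
>
> 1. **If** $e_i^2>\gamma^2(1+M_{ii})$ for some $i$, make a *coordinate step*. Add $\alpha\,\mathrm{sign}(e_i)$ to $\zeta_i$, where $\alpha$ is the largest power of two with $\alpha^2(1+M_{ii})\le\gamma^2$.
> 2. **Else** make a *drift step*. Let $g_i$ be $\psi'(\bar\theta_i)$ rounded toward zero to an integer, for each $i$. Let $\tau$ be the largest power of two with $\tau\le1/(4\bar E)$ and $\tau^2g^{\mathsf T}Mg\le\gamma^2$. Add $\tau g$ to $\zeta$. Then, using the new $\zeta,f,e$, add $\tau e$ to $\theta$, $\;8\tau f/K$ to $x$, $\;8\tau\zeta/K$ to $z$, and $\tau$ to $\sigma$.
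> 3. Switch on each spring that is off and has $s_j<b_l$. Switch off each spring that is on and has $s_j>b_l+2$.
> 4. Set $\bar\theta_i:=\theta_i$ for each $i$ with $\psi(\bar\theta_i)(\theta_i-\bar\theta_i)^2>1$.

### 4.1 Analysis

The potential is $E=\sum_jE_j+\sum_i\psi(\theta_i)$. The gap between the two switching thresholds makes every switch decrease $E$.

**Lemma 4.1.** *Suppose that no step so far has changed any $s_j$ by more than $1$. Then every switch in column $j$ decreases $E$ by at least $c_j/2$. Moreover, both before and after line 3,*

$$0\le\kappa_j\le E_j,\qquad f_j\ge-3c_j,\qquad f_j/c_j+s_j\ge K-6. \tag{8}$$

*Proof.* A spring is switched on with $0<b_l-s_j\le1$, which adds at most $-2^{l-1}c_j$ to $E$. It is switched off with $s_j-b_l>2$, which removes at least $2^lc_j$.

At all times, a spring that is on has $s_j\le b_l+3$, and one that is off has $s_j\ge b_l-1$. Rest points are at least $10$ apart. So if spring $l$ is on, then every spring $l'<l$ is on and has $b_{l'}-s_j\ge7$.

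If no spring is on, then $\kappa_j=f_j=0$, $E_j=2c_j$ and $s_j\ge K-1$. If only spring $0$ is on, then $E_j\ge c_j=\kappa_j$ and $f_j/c_j=K-s_j\ge-3$. In both cases (8) holds.

Otherwise let $l\ge1$ be the last spring that is on. Then

$$E_j\ge47\cdot2^{l-2}c_j-2^lc_j\ge2^{l+1}c_j\ge\kappa_j .$$

Springs $1,\dots,l$ contribute at least $-6c_j$ to $f_j$ if $l=1$, and at least $(7\cdot2^{l-1}-3\cdot2^l)c_j>0$ if $l\ge2$. So $f_j/c_j\ge K-s_j-6$. This is nonnegative because $s_j\le3$. $\square$

**Lemma 4.2.** *Throughout the algorithm, $E\le\bar E$, and each step changes $\zeta$ by at most $1$ in the $\ell_1$ norm. There are $O(\bar E)$ steps, at most $8nK^2$ switches, and at most $\bar E$ anchor updates.*

*Proof.* Initially $E\le kK^2+3k\le\bar E/2$. We argue by induction over the steps. Assume that $E\le\bar E$ before a step. By (8) and $\|h_j\|\le1$,

$$k+\operatorname{tr}M\le E\le\bar E .$$

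*Coordinate steps.* We have $\alpha\le1$ and $|e_i|\ge\alpha(1+M_{ii})$. So $E$ decreases by

$$\alpha|e_i|-\alpha^2M_{ii}/2\ge\alpha^2(1+M_{ii})/2\ge\gamma^2/8 .$$

*Drift steps.* Line 4 guarantees $|\theta_i-\bar\theta_i|\le\psi(\bar\theta_i)^{-1/2}\le1$. Hence $\sum_i\psi(\bar\theta_i)\le3\bar E$, and $\|\tau g\|_1\le3\tau\bar E\le1$.

No coordinate step is available, so $\|e\|^2\le\gamma^2(k+\operatorname{tr}M)\le\gamma^2\bar E$. Also $\|\tau Mg\|^2\le\|M\|\,\tau^2g^{\mathsf T}Mg\le\gamma^2\bar E$. The new value of $e$ is $e'=e-\tau Mg$. Thus the increment $d=\tau e'$ of $\theta$ satisfies

$$\|d\|\le2\gamma\tau\sqrt{\bar E}\le(3\bar E)^{-1/2}\le\psi(\bar\theta_i)^{-1/2}\quad\text{for all } i. \tag{9}$$

The quadratic $\sum_jE_j$ changes by exactly

$$-\tau g^{\mathsf T}e+\tfrac12\tau^2g^{\mathsf T}Mg=-g^{\mathsf T}d-\tfrac12\tau^2g^{\mathsf T}Mg .$$

By convexity, $\sum_i\psi(\theta_i)$ increases by at most $\sum_i\psi'(\theta_i+d_i)d_i$. By (9), $|\theta_i+d_i-\bar\theta_i|\le2\psi(\bar\theta_i)^{-1/2}\le2$. On the interval between these two points, $\psi''\le\exp(2)\psi(\bar\theta_i)$. Therefore

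$$|\psi'(\theta_i+d_i)-g_i|\le2\exp(2)\,\psi(\bar\theta_i)^{1/2}+1\le16\,\psi(\bar\theta_i)^{1/2}.$$

These errors form a vector of norm at most $28\sqrt{\bar E}$. By Cauchy–Schwarz and (9), the step changes $E$ by at most

$$56\gamma\tau\bar E-\tfrac12\tau^2g^{\mathsf T}Mg. \tag{10}$$

Since $\sigma\le2$ throughout, the positive terms in (10) sum to at most $112\gamma\bar E\le\bar E/2$. Switches only decrease $E$, so the induction is complete.

*Counting.* As $E\ge0$, all the decreases identified above sum to at most $\bar E$. A drift step with $\tau<1/(4\bar E)$ has $\frac12\tau^2g^{\mathsf T}Mg>\gamma^2/8$, and at most $8\bar E$ drift steps have $\tau=1/(4\bar E)$. So there are $O(\bar E)$ steps. Each switch decreases $E$ by at least $k/(2n)$, so there are at most $2n\bar E/k=8nK^2$ switches.

Each update of $\bar\theta_i$ is preceded by drift steps, since its last update, over which $\psi(\bar\theta_i)^{1/2}|d_i|$ sums to more than $1$. By (9), the sum of these terms over all $i$ and all steps is at most $\sqrt{3\bar E}\cdot2\gamma\sigma\sqrt{\bar E}\le\bar E$. $\square$

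**Proof of Lemma 3.1.** *Correctness.* Since $\psi(\theta_i)\le\bar E\le2^r$, we have $\|\theta\|_\infty\le2r$. Thus $\|Hx\|_\infty=8\|\theta\|_\infty/K\le\varepsilon$.

A spring that is on has $2^lc_j\le\bar E$, and hence $2^l\le4nK^2\le2^r$. So spring $r+1$ is always off, and $s_j\ge-10r-1\ge-11r$. At termination $1\le\sigma\le2$. Summing this bound and (8) over the drift steps gives

$$H^{\mathsf T}z\ge-\frac{176r}K\mathbf 1,\qquad x\ge-\frac{48}Kc,\qquad \frac{x_j}{c_j}+h_j^{\mathsf T}z\ge\frac{8(K-6)}K .$$

These inequalities imply (4).

*Size of the numbers.* We have $\|\zeta\|_1=O(\bar E)$ and $\kappa_j\le\bar E$, so $x$ and $z$ have norm $n^{O(1)}$. The step lengths $\alpha,\tau$ are powers of two of size at least $\bar E^{-O(1)}$, and $g$ is integral. Hence $\zeta$ is short, and so is every other quantity. The algorithm is therefore carried out in exact arithmetic.

*Running time.* We maintain $s$, $f$, $e$, $H^{\mathsf T}g$ and the diagonal of $M$. An anchor update costs $O(n)$ operations, for $H^{\mathsf T}g$. A switch costs $O(k)$ operations, for $e$ and the diagonal of $M$.

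We store $M$ as an explicit matrix plus fewer than $\nu$ pending terms of rank one. When $\nu$ terms are pending, they are added in by one product of a $k\times\nu$ and a $\nu\times k$ matrix. Multiplying $M$ by a vector then costs $O(k^2+k\nu)$. The rest of a step costs $O(n+k)$, using a row of $H$ or the stored vector $H^{\mathsf T}g$.

By Lemma 4.2, the total is

$$\tilde O(nk+k^3+k^2\nu)\ \text{ operations and }\ \tilde O(n/\nu)\ \text{ matrix products}. \tag{11}$$

Taking $\nu=k$ proves the lemma. $\square$

**Refinements: proof of Theorem 2.2.** Let $\varepsilon$ now be the constant of that theorem. Lotti and Romani [20] proved that there is an integer $c_0\ge1$ such that a matrix product with dimensions $m,m,m^{c_0}$, in any order, has a bilinear algorithm with $O(m^{c_0+1+\varepsilon})$ operations. Put $\nu=m^{c_0}$. A product with two dimensions $\tilde O(m)$ and third dimension $n'$ then takes $\tilde O((n'+\nu)m^{1+\varepsilon})$ operations.

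We use this $\nu$ in (11), and the variants of Lemmas 2.7 and 3.2 given in Appendix A. Every other computation is a product of this type, takes $\tilde O(nm)$ operations, or involves only matrices of order $\tilde O(m)$. The lengths of the numbers do not change. So Proposition 2.5 holds with cost $\tilde O(nm^{1+\varepsilon}+m^{c})$ for a constant $c$, and the recursion of Lemma 2.6 gives the theorem. $\square$

**Comparison with randomized methods.** The algorithm of [4] uses random sketches to find the slacks that have changed. Clarkson, Hazan and Woodruff [8] instead move along random coordinate directions, so that all slacks can be updated in $O(n)$ operations. Algorithm 3 uses the second idea, but chooses its directions deterministically from an exactly known quadratic. The hysteresis pays for keeping that quadratic up to date. The drift step is a form of mirror descent, and was suggested to us by the randomized coordinate mirror descent of [17].

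## References

1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, More asymmetry yields faster matrix multiplication, *SODA* (2025).
2. J. van den Brand, A deterministic linear program solver in current matrix multiplication time, *SODA* (2020).
3. J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *STOC* (2021).
4. J. van den Brand, Y. T. Lee, A. Sidford, Z. Song, Solving tall dense linear programs in nearly linear time, *STOC* (2020).
5. B. Chazelle, J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *Journal of Algorithms 21* (1996).
6. S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Mathematical Programming 153* (2015).
7. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM 42* (1995).
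8. K. L. Clarkson, E. Hazan, D. P. Woodruff, Sublinear optimization for machine learning, *Journal of the ACM 59* (2012).
9. D. Dadush, L. A. Végh, G. Zambelli, Rescaled coordinate descent methods for linear programming, *IPCO* (2016) 26–37.
10. D. Dadush, L. A. Végh, G. Zambelli, Rescaling algorithms for conic feasibility, *Mathematics of Operations Research 45* (2020).
11. J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, *Numerische Mathematik 108* (2007).
12. J. von zur Gathen, J. Gerhard, *Modern Computer Algebra*, 3rd edition, Cambridge University Press (2013).
13. M. Ghadiri, R. Peng, S. S. Vempala, The bit complexity of efficient continuous optimization, arXiv:2304.02124 (2023).
14. J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Mathematics of Operations Research 5* (1980).
15. R. Hoberg, T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, *IPCO* (2017).
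16. C.-P. Jeannerod, C. Pernet, A. Storjohann, Rank-profile revealing Gaussian elimination and the CUP matrix decomposition, *Journal of Symbolic Computation 56* (2013).
17. S. Jiang, R. Kyng, G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).
18. Y. T. Lee, A. Sidford, Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033 (2019).
19. Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).
20. G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, *Theoretical Computer Science 23* (1983).
21. A. Maalouf, I. Jubran, D. Feldman, Fast and accurate least-mean-squares solvers, *NeurIPS* (2019).
22. A. Novocin, D. Stehlé, G. Villard, An LLL-reduction algorithm with quasi-linear time complexity, *STOC* (2011).
23. OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2026).
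24. A. Schönhage, Schnelle Berechnung von Kettenbruchentwicklungen, *Acta Informatica 1* (1971).
25. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley (1986).
26. P. M. Vaidya, An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations, *Mathematical Programming 47* (1990).
27. P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Mathematical Programming 73* (1996).

## A Proofs of technical lemmas

**Proof of Lemma 2.4.** (i) The argument follows the stability analysis of recursive inversion in [11]. Given $\kappa\ge2$ with $\kappa^{-1}I\preceq G\preceq\kappa I$, and $\eta\le1/2$, we compute $T$ with $\|T^{\mathsf T}GT-I\|\le\eta$. For order one, take an approximate inverse square root.

Otherwise split $G$ into blocks $G_{11},G_{12},G_{21},G_{22}$ of nearly equal order. Let $\eta'=\eta\kappa^{-C}$ for a large absolute constant $C$. Recursively compute $T_1$ for $G_{11}$ with accuracy $\eta'$, so that $\|T_1T_1^{\mathsf T}-G_{11}^{-1}\|\le\eta'\kappa$. Put $Z=T_1T_1^{\mathsf T}G_{12}$, and let $F$ be a symmetric rounding of $G_{22}-G_{21}Z$ with error at most $\eta'$.

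Then $Z$ is within $\eta'\kappa^{O(1)}$ of $Z^*=G_{11}^{-1}G_{12}$, and $F$ is equally close to the Schur complement $F^*=G_{22}-G_{21}Z^*$. The spectrum of $F^*$ lies in $[1/\kappa,\kappa]$, so that of $F$ lies in $[1/(2\kappa),2\kappa]$. Recursively compute $T_2$ for $F$ with accuracy $\eta'$. Return

$$T=\begin{pmatrix}T_1&-ZT_2\\0&T_2\end{pmatrix},$$

rounded with error at most $\eta'$.

With $Z^*$ in place of $Z$ and no rounding, $T^{\mathsf T}GT$ would be block diagonal, with blocks $T_1^{\mathsf T}G_{11}T_1$ and $T_2^{\mathsf T}F^*T_2$. All matrices here have norm $\kappa^{O(1)}$. So the total error is $\eta'\kappa^{O(1)}\le\eta$.

Start with $\kappa=2^\ell$ and $\eta=2^{-\ell-2}$. The recursion has depth $\lceil\log_2m\rceil$, so $\kappa\le2m2^\ell$ throughout, and the computed numbers have $O(\ell\log(2m))$ bits. The cost is $\tilde O(m^\omega\ell)$. Multiplying the final $T$ by $1-\eta$ gives the stated inequalities.

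(ii) Truncate $C$ to $\tilde C$, keeping a sufficiently large multiple of $\ell$ digits. Apply (i) to $\tilde C\tilde C^{\mathsf T}$, with $\ell$ enlarged by a constant factor. As $\|T\|\le2^{\ell+1}$, we can round $T^{\mathsf T}\tilde C$ to a matrix $C'$ with $O(\log(n/\eta))$-bit entries such that $C^*=T^{\mathsf T}C$ satisfies

$$\|C^*C^{*\mathsf T}-I\|\le\eta/8,\qquad\|C'-C^*\|\le\eta/8 .$$

The matrices $C^*$ and $C$ have the same row space, so $\|C^{*\mathsf T}C^*-\Pi_C\|\le\eta/8$. It follows that $\|C'^{\mathsf T}C'-\Pi_C\|\le\eta/2$. Also $\|C'^{\mathsf T}C'-\Pi_{C'}\|=\|C'C'^{\mathsf T}-I\|\le\eta/2$. These bounds give all the claims. $\square$

**Proof of Lemma 2.7.** Over a field, the lexicographically first maximal independent set of columns can be found in $O(nm^{\omega-1})$ operations. The determinant and inverse of an $m\times m$ matrix take $O(m^\omega)$ operations [16]. Reduction modulo many primes and Chinese remaindering take nearly linear time [12].

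Put the columns of $S$ first, and compute this column set modulo each of the first $3\Lambda$ primes. Among the sets of size $m$, let $K$ be one with the most elements in $S$. It is a basis over $\mathbb Q$.

Let $K^*$ be a basis with the required property. Fewer than $\Lambda$ primes divide $\det A_{K^*}$. Any other prime yields a set of size $m$ with at least $|K^*\cap S|$ elements in $S$. So $K$ has the required property too. At least $2\Lambda$ of our primes do not divide $\det A_K$, and these suffice to recover the determinant and the adjugate.

*Variant for Theorem 2.2.* Modulo each prime, scan the columns in chunks of $\nu$. Multiply each chunk by a matrix whose rows span the annihilator of the columns selected so far. Run Gaussian elimination on the chunk only if the product is nonzero. This happens at most $m$ times. $\square$

**Proof of Lemma 3.2.** We halve the set repeatedly by choosing signs of low discrepancy, as in [5]. Choose powers of two $\delta,\beta,N$ with

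$$\delta\le\frac1{128\log_2n},\qquad 2\beta\ln(12N)\le\delta,\qquad N\ge\frac{4m}{\delta\beta^4}.$$

This is possible with $N=m\log^{O(1)}n$.

*Halving one block.* Suppose we are given $N$ vectors $w_i\in\mathbb R^m$ of norm at most $1$, and $N$ positive semidefinite $m\times m$ matrices $W_i$ of trace at most $1$. For any prescribed $\eta'=n^{-O(1)}$, we construct a set $I_+\subseteq[N]$ with $|I_+|\le N/2$, and a vector $\tilde v$ with $\|\tilde v\|_\infty\le2$, such that

$$\Big\|\sum_i\tilde v_iw_i\Big\|\le\eta',\qquad \tilde v\ge2\cdot\mathbf 1_{I_+}-(1+\delta)\mathbf 1, \tag{12}$$

$$\sum_i\operatorname{tr}(ZW_i)\le2\sum_{i\in I_+}\operatorname{tr}(ZW_i)+\delta N\qquad\text{whenever }0\preceq Z\preceq I. \tag{13}$$

Take a power of two $\lambda=n^{-O(1)}$ with $N\sqrt\lambda\le\eta'/2$. Let $\ell_i=w_i^{\mathsf T}(\lambda I+\sum_jw_jw_j^{\mathsf T})^{-1}w_i$. Using approximate values, label each index *low* or *high*, so that low indices have $\ell_i\le\beta^4$ and high indices have $\ell_i\ge\beta^4/2$. Since $\sum_i\ell_i\le m$, at most $\delta N/2$ indices are high.

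Put $d_i=1$ for low $i$ and $d_i=\beta^2$ for high $i$. Let $F=\lambda I+\sum_id_iw_iw_i^{\mathsf T}$. Define $\Theta_{ij}=d_iw_i^{\mathsf T}F^{-1}w_j$ for all $i$ and low $j$, and $\Theta_{ij}=0$ for high $j$.

Row $i$ of $\Theta$ has squared norm at most $d_i^2w_i^{\mathsf T}F^{-1}w_i$. For low $i$ this is at most $\ell_i/\beta^2\le\beta^2$. For high $i$ it is at most $d_i=\beta^2$.

Let $\chi_i$ be independent random signs for low $i$, and zero for high $i$. The function

$$\frac1N\Big\|\sum_i\chi_iW_i\Big\|_F^2+\frac1{2N}\sum_i\cosh\big((\Theta\chi)_i/\beta\big)$$

has expectation at most $1+\exp(1/2)/2<2$. Fix the signs one at a time by the method of conditional expectations. Given $\Theta$ and the numbers $\operatorname{tr}(W_iW_j)$, each choice takes $O(N)$ operations, since unfixed signs contribute the factors $\cosh(\Theta_{ij}/\beta)$. Evaluation to inverse polynomial accuracy keeps the final value at most $3$. Hence

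$$\Big\|\sum_i\chi_iW_i\Big\|_F\le\sqrt{3N},\qquad\|\Theta\chi\|_\infty\le\beta\ln(12N)\le\delta/2 .$$

Negating $\chi$ if necessary, the set $I_+=\{i:\chi_i=1\}$ has at most $N/2$ elements. Inequality (13) holds because the high indices contribute at most $\delta N/2$, and

$$\Big|\sum_i\chi_i\operatorname{tr}(ZW_i)\Big|\le\sqrt{3mN}\le\delta N/2 .$$

The vector $v^*=\chi-\Theta\chi$ satisfies $\sum_iv_i^*w_i=\lambda F^{-1}\sum_i\chi_iw_i$. This has norm at most $N\sqrt\lambda$, because $\|\lambda F^{-1}w_i\|\le\sqrt\lambda\,\|w_i\|_{F^{-1}}\le\sqrt\lambda$ for low $i$. So a short, sufficiently accurate approximation $\tilde v$ of $v^*$ satisfies (12).

*Repeated halving.* If $|B|\le N$, take $D=B^*=B$ and $v=0$. Otherwise let $h$ be the least integer with $n_0:=2^hN\ge|B|$. Then $n_0<2|B|$ and $h\le\log_2n$. Put $B_0=B$.

At level $l=0,\dots,h-1$, pad $B_l$ with zero vectors to size $n_0/2^l$, and split it into blocks of $N$. Halve each block, with $w_j=u_j$ and $W_j=u_ju_j^{\mathsf T}$. Let $B_{l+1}$ consist of the retained indices of $B_l$. Let $v^l$ combine the vectors $\tilde v$ on $B_l$, with zeros elsewhere. Set

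$$D=B_h,\qquad v=\sum_{l<h}2^l(1+\delta)^{h-l-1}v^l .$$

Part (a) holds for small enough $\eta'$. The inequalities in (12) telescope to $v\ge2^h\mathbf 1_D-(1+\delta)^h\mathbf 1$. Since $(1+\delta)^h\le2$ and $|D|\le N$, this gives (b).

For (c), apply (13) with $Z=(I+64\sum_{i\in D}u_iu_i^{\mathsf T})^{-1}$ at every level. As $\sum_{i\in D}u_i^{\mathsf T}Zu_i\le m/64$, we get

$$\sum_{j\in B}u_j^{\mathsf T}Zu_j\le\frac{2^hm}{64}+h\delta n_0\le\frac{n_0}{64}\le\frac{|B|}{32}.$$

So at least half of the terms are at most $1/16$. Compute the terms approximately, and let $B^*$ contain all those at most $1/16$ and none above $1/8$.

There are $O(n/N)$ blocks. Here $\operatorname{tr}(W_iW_j)=(u_i^{\mathsf T}u_j)^2$, and all matrices to be inverted have condition number $n^{O(1)}$. By Lemma 2.4(i), a block costs $\tilde O(m^\omega)$ bit operations. Finding $B^*$ costs $\tilde O(nm^{\omega-1})$.

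*Variant for Theorem 2.2.* As in [21], work with groups of columns. At each level, split the padded set into $N$ groups of equal size. Let $w_i$ and $W_i$ be the averages of $u_j$ and $u_ju_j^{\mathsf T}$ over group $i$. Halve this single block, keep the groups in $I_+$, and give each column the coefficient $\tilde v_i$ of its group.

Multiplying the sums in (12) and (13) by the group size gives the same estimates as above. Forming the $W_i$ costs $\tilde O((n+N\nu)m^{1+\varepsilon})$, and the halving itself costs $\tilde O(m^{O(1)})$. $\square$
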